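\documentclass[conference]{IEEEtran}
\usepackage{amsmath, amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Ds}{D_\mathrm{s}}
\newcommand{\Da}{D_\mathrm{a}}
\newcommand{\ds}{d_\mathrm{s}}
\newcommand{\da}{d_\mathrm{a}}
\newcommand{\dsh}{\hat{d}_\mathrm{s}}

\begin{document}

\title{A Greedy Proof of the State-Observation Rate-Distortion Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given for the formula of Liu, Zhang and Poor for the state-observation rate-distortion function. Codewords are added one at a time until no further word helps much. A change of measure and the law of large numbers then show that the resulting code meets both distortion constraints. Neither random codebooks nor typical sequences are used. The boundary of the achievable region is determined for memoryless sources on standard Borel alphabets, provided that some constant reproduction has finite expected distortions. Without this assumption the formula can fail. For finite alphabets, and for the Gaussian and classification models of the original paper, the formula holds at every distortion pair, with the minimum attained whenever it is finite.
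\end{abstract}

\section{Introduction}
\label{sec:intro}

When Shannon founded rate-distortion theory \cite{shannon59}, he obtained good source codes by drawing them at random, and this has remained the usual method. Liu, Zhang and Poor \cite{liu21} applied the theory to a semantic source, in which a hidden state and an observation must both be reproduced from a description of the observation. Their main result \cite[Thm.~1]{liu21} is a single-letter formula for the optimal rate. Its proof eliminates the state and then appeals to the coding theorem for several distortion constraints, which is where the difficulty lies. The extended version \cite{liu22} rests on the same two ingredients.

In this work, we prove the formula from first principles. The code comes from a stopping rule: keep adding codewords as long as some word lowers the expected loss by a fixed small amount. The rule stops early, because the loss is nonnegative. Once it has stopped, the output of the test channel cannot do much better than the codebook. Taking the loss to be the distance to a target distortion pair handles both constraints together. We allow standard Borel alphabets and unbounded distortions, under the customary assumption of a reference letter with finite expected distortions \cite{berger71}. This assumption is not stated in \cite{liu21}, but it holds in all the examples there, and it cannot simply be deleted.

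Existing achievability proofs use joint typicality \cite{cover06}, type covering \cite{csiszar11}, soft covering \cite{song16}, functional representation \cite{li18}, or an exact analysis of the random code \cite{elkayam20}. The shortest route known to us for general alphabets, and the closest to ours, is the one-shot bound on average distortion in Polyanskiy and Wu \cite[Chap.~25]{pw25}. Our Lemma~\ref{lem:greedy} is a weaker form of that bound with a more elementary proof.

Several ideas are borrowed. Enlarging a code until no extension is possible goes back to Feinstein \cite{feinstein54} and also underlies greedy set covering \cite{lovasz75}. Luschgy and Pag\`es \cite{luschgy15} analyze greedy quantizers in fixed dimension by averaging the gain from one more point over an auxiliary distribution. Meeting several constraints by aiming at one target is familiar from \cite{winter02} and from empirical coordination \cite{cuff10} \cite{raginsky13}. The elimination of the state is taken from \cite{dobrushin62} \cite{witsenhausen80}, and the converse is the standard one. Our contribution is the achievability argument, for which we know of no earlier source.

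Section~\ref{sec:formulation} fixes the model, and Section~\ref{sec:tradeoff} states and proves the theorem. Section~\ref{sec:case} checks the assumptions in the models of \cite{liu21} and shows what goes wrong without them. Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}
\label{sec:formulation}

Let $(S_i, X_i)$, $i \geq 1$, be independent and identically distributed (i.i.d.) copies of a state-observation pair $(S, X)$. All alphabets are standard Borel, all maps are measurable, and logarithms are to base $2$. A code of length $n$ and rate $R$ consists of an index $W = f_n(X^n)$ with at most $2^{nR}$ values and a reproduction $(\hat{S}^n, \hat{X}^n) = g_n(W)$. Two nonnegative distortion metrics $\ds(s, \hat{s})$ and $\da(x, \hat{x})$ are given. Every metric is extended to blocks by averaging over the letters.

Following \cite{liu21}, a triple $(R, \Ds, \Da) \in \mathbb{R}^3$ is achievable if some sequence of rate-$R$ codes satisfies
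\begin{align}
\lim_{n \to \infty} \E \ds(S^n, \hat{S}^n) &\leq \Ds, \label{eqn:Ds}\\
\lim_{n \to \infty} \E \da(X^n, \hat{X}^n) &\leq \Da. \label{eqn:Da}
\end{align}
The state-observation rate-distortion function (SORDF) is the boundary of the set of achievable triples.

We assume that there are reference letters $\hat{s}_0$ and $\hat{x}_0$ with
\begin{equation}
\label{eqn:reference}
\E \ds(S, \hat{s}_0) < \infty, \qquad \E \da(X, \hat{x}_0) < \infty.
\end{equation}
This is automatic for bounded metrics, and hence for finite alphabets.

Put $\dsh(x, \hat{s}) = \E[\ds(S, \hat{s}) \mid X = x]$. We write $y = (\hat{s}, \hat{x})$, $y_0 = (\hat{s}_0, \hat{x}_0)$, $D = (\Ds, \Da)$, and
\begin{equation}
d(x, y) = \big(\dsh(x, \hat{s}),\, \da(x, \hat{x})\big).
\end{equation}
Pairs are compared coordinatewise, $\|\cdot\|$ is the $\ell^1$ norm, and $D + \epsilon$ means $(\Ds + \epsilon, \Da + \epsilon)$.

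\section{Characterization of SORDF}
\label{sec:tradeoff}

\begin{thm}
\label{thm:main}
Assume (\ref{eqn:reference}), and define
\begin{align}
R(\Ds, \Da) &= \inf I(X; \hat{S}, \hat{X}), \label{eqn:formula}\\
\mbox{s.t.}\quad \E \dsh(X, \hat{S}) &\leq \Ds, \quad \E \da(X, \hat{X}) \leq \Da, \nonumber
\end{align}
where the infimum is over conditional laws of $(\hat{S}, \hat{X})$ given $X$, and $\inf \emptyset = \infty$.
\begin{enumerate}
\item If $R > R(D)$, then $(R, D)$ is achievable.
\item If $(R, D)$ is achievable, then $R \geq R(D + \epsilon)$ for every $\epsilon > 0$.
\end{enumerate}
Consequently, the SORDF is given by (\ref{eqn:formula}): the set of achievable triples has the same boundary as $\{(R, D): R \geq R(D)\}$.
\end{thm}

The following lemma supplies the codebook.

\begin{lem}
\label{lem:greedy}
Let $(U, V)$ have density $L$ with respect to $P_U \times P_V$, and let $\rho(u, v) \in [0, \infty]$ be a loss. Suppose that $\rho_0(u) = \rho(u, v_0)$ has finite mean $K = \E \rho_0(U)$ for some $v_0$. Then for every integer $M \geq 1$ and every $T > 0$, there is a set $\mathcal{C}$ of at most $M$ words with
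\begin{align}
\E \min_{c \in \mathcal{C}} \rho(U, c) \leq{}& \E \rho(U, V) + KT/M \nonumber\\
&+ \E\big[\rho_0(U) \mathbf{1}\{L(U, V) > T\}\big]. \label{eqn:one-shot}
\end{align}
\end{lem}

\textit{Proof:} Write $h(u) = \min_{c \in \mathcal{C}} \rho(u, c)$. Start with $\mathcal{C} = \{v_0\}$. As long as adding some word lowers $\E h(U)$ by more than $K/M$, add such a word. The mean starts at $K$ and stays nonnegative, so fewer than $M$ words are added, and we stop with $|\mathcal{C}| \leq M$.

Adding one more word $v$ would lower $h(u)$ by $G(u, v) = (h(u) - \rho(u, v))^+$. Since we have stopped, $\E G(U, v) \leq K/M$ for every $v$. Hence
\begin{equation*}
\E\big[G(U, V) \mathbf{1}\{L \leq T\}\big] \leq T \iint G \, \mathrm{d}P_U \mathrm{d}P_V \leq KT/M.
\end{equation*}
On the event $\{L > T\}$, use $G(U, V) \leq \rho_0(U)$. Taking expectations in $h(U) \leq \rho(U, V) + G(U, V)$ now gives (\ref{eqn:one-shot}). $\Box$

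\textit{Proof of Theorem \ref{thm:main}:} For any code, write $\tilde{Y}_i = (\hat{S}_i, \hat{X}_i)$. The letter $\hat{S}_i$ is a function of $X^n$, and the law of $S_i$ given $X^n$ depends only on $X_i$. Conditioning on $X^n$ therefore gives $\E \ds(S_i, \hat{S}_i) = \E \dsh(X_i, \hat{S}_i)$. So (\ref{eqn:Ds}) and (\ref{eqn:Da}) together read
\begin{equation}
\label{eqn:reduced}
\lim_{n \to \infty} \E d(X^n, \tilde{Y}^n) \leq D.
\end{equation}

To show the achievability, choose $Y$ and $R'$ such that $\Delta = \E d(X, Y) \leq D$ and $I(X; Y) < R' < R$. As $I(X; Y)$ is finite, $(X, Y)$ has a density $\ell$ with respect to $P_X \times P_Y$, and $\log \ell(X, Y)$ is integrable with mean $I(X; Y)$. Let $(X_i, Y_i)$ be i.i.d. copies of $(X, Y)$. Apply Lemma~\ref{lem:greedy} with $(U, V) = (X^n, Y^n)$, $v_0 = (y_0, \ldots, y_0)$, $M = \lfloor 2^{nR} \rfloor$, $T = 2^{nR'}$, and
\begin{equation}
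\rho(x^n, y^n) = \|d(x^n, y^n) - \Delta\|.
\end{equation}

Averages of i.i.d. integrable variables converge to their mean in $L^1$, and hence in probability. Applied to $d(X_i, Y_i)$, to $d(X_i, y_0)$ and to $\log \ell(X_i, Y_i)$, this gives
\begin{equation*}
\E \rho(U, V) \to 0, \quad \E |\rho_0(U) - \kappa| \to 0, \quad \Pr(L > T) \to 0,
\end{equation*}
where $\kappa = \|\E d(X, y_0) - \Delta\|$ is finite by (\ref{eqn:reference}). Thus all three terms in (\ref{eqn:one-shot}) vanish. For the second, $K \to \kappa$ and $T/M \to 0$. The third is at most $\kappa \Pr(L > T) + \E |\rho_0(U) - \kappa|$.

Let the encoder send the index of the first word $\tilde{Y}^n \in \mathcal{C}$ that minimizes $\rho(X^n, \cdot)$, and let the decoder output that word. Then
\begin{equation*}
\|\E d(X^n, \tilde{Y}^n) - \Delta\| \leq \E \rho(X^n, \tilde{Y}^n) \to 0,
\end{equation*}
so the limit in (\ref{eqn:reduced}) exists and equals $\Delta \leq D$.

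To show the converse, take codes satisfying (\ref{eqn:reduced}), and let $J$ be uniform on $\{1, \ldots, n\}$ and independent of the source. Then
\begin{align*}
nR \geq I(X^n; W) &\stackrel{(a)}{=} \sum_{i = 1}^n I(X_i; W, X^{i - 1}) \geq \sum_{i = 1}^n I(X_i; \tilde{Y}_i)\\
&\stackrel{(b)}{=} n I(X_J; \tilde{Y}_J, J) \geq n I(X_J; \tilde{Y}_J).
\end{align*}
Here (a) is the chain rule for independent $X_i$, and (b) holds because $X_J$ is independent of $J$. The last two inequalities are data processing. Now $X_J$ has the law of $X$, and $\E d(X_J, \tilde{Y}_J) = \E d(X^n, \tilde{Y}^n) \leq D + \epsilon$ for large $n$. Hence $R \geq R(D + \epsilon)$.

Finally, $R(D)$ is nonincreasing. By parts 1 and 2, each of the two sets in the theorem contains every translate of the other by a vector in $(0, \infty)^3$. They therefore have the same closure and the same interior, and so the same boundary. $\Box$

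It is worth noting which steps have disappeared. The argument of \cite[Chap.~25]{pw25} draws a random codebook, writes its distortion as an integral of tail probabilities, bounds the probability that all codewords miss a given level, and extracts a deterministic code. The stopping rule replaces these four steps, and only the change of measure remains. The price is the factor $T/M$ in place of $e^{-M/T}$, which has no effect on the rate. Compared with typicality or soft covering, there is no covering lemma to prove and no distortion tolerance to send to zero. There is also no need to select one random codebook that meets both constraints.

The formula in \cite{liu21} is written with a minimum. As in any proof, attainment is a compactness question separate from coding. It is settled by the next statement, which is proved in the Appendix.

\begin{prop}
\label{prop:min}
Let the observation and reproduction alphabets be closed subsets of Euclidean spaces. Suppose that $d$ is continuous, and that $\|d(x, y)\| \to \infty$ as $|y| \to \infty$, uniformly over bounded sets of $x$. (This covers finite alphabets.) Then the infimum in (\ref{eqn:formula}) is attained whenever it is finite, and $R(D + \epsilon) \to R(D)$ as $\epsilon \downarrow 0$. Hence, under (\ref{eqn:reference}), the infimum of achievable rates equals $R(D)$ at every $D$.
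\end{prop}

\section{Case Study: Scope of the Assumptions}
\label{sec:case}

\subsection{Jointly Gaussian Model and Classification}

For jointly Gaussian zero-mean vectors with squared error metrics, (\ref{eqn:reference}) holds with $y_0 = 0$. Moreover, $\dsh(x, \hat{s})$ is a constant plus the squared distance from $\hat{s}$ to the linear estimate $\E[S \mid X = x]$.

In the classification model of \cite{liu21}, $S$ is binary with Hamming distortion, and $X$ is conditionally Gaussian with squared error distortion. Here (\ref{eqn:reference}) holds for every $y_0$, and $\dsh(x, \hat{s}) = \Pr(S \neq \hat{s} \mid X = x)$ is continuous.

In both models, $d$ is continuous and has the required growth, so Theorem~\ref{thm:main} and Proposition~\ref{prop:min} apply.

\subsection{Two Counterexamples}

In the following examples, $\ds = 0$, and $x$ and $\hat{x}$ range over the positive integers.

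\begin{example}
Let $p(x) = 2^{-x}$ and $\da(x, \hat{x}) = 2^x \mathbf{1}\{x \neq \hat{x}\}$. Then $R(0, 0) = H(X) = 2$. However, in any code $\hat{X}_1$ takes values in a finite set $F$, so $\E \da(X_1, \hat{X}_1) \geq \sum_{x \notin F} 1 = \infty$. No triple is achievable. Thus (\ref{eqn:reference}) cannot be deleted from Theorem~\ref{thm:main}.
\end{example}

\begin{example}
Let $\da(x, \hat{x}) = 1/\hat{x}$, with any source. A decoder that outputs the letter $n$ throughout a block of length $n$ achieves $(0, 0, 0)$, whereas $R(0, 0) = \infty$. Thus the $\epsilon$ in Theorem~\ref{thm:main} cannot be removed without a further assumption, such as that of Proposition~\ref{prop:min}.
\end{example}

\section{Conclusion}
\label{sec:conclusion}

For memoryless sources with a reference letter, a stopping rule and the law of large numbers suffice to achieve the SORDF. The proof applies unchanged to any finite number of distortion constraints. It remains an existence proof: each greedy step searches over all reproduction words, and no claim of computational efficiency is made.

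\section*{Appendix: Attainment of the Minimum}

We prove Proposition~\ref{prop:min} by the usual compactness argument. Let $r = \lim_{\epsilon \downarrow 0} R(D + \epsilon)$, so that $r \leq R(D)$. We may assume $r < \infty$. Choose pairs $(X, Y^{(k)})$ with $\E d(X, Y^{(k)}) \leq D + 1/k$ and $I(X; Y^{(k)}) \leq r + 1/k$. By Markov's inequality,
\begin{equation*}
\Pr(|X| \leq a, |Y^{(k)}| > b) \leq \frac{\Ds + \Da + 2}{\inf_{|x| \leq a, |y| > b} \|d(x, y)\|},
\end{equation*}
which tends to $0$ as $b \to \infty$, uniformly in $k$. The joint laws are therefore tight. By Prokhorov's theorem, a subsequence converges weakly to the law of a pair $(X, Y)$ with the same first marginal, and the products of the marginals converge weakly as well.

Under weak convergence on a complete separable metric space, the expectation of a nonnegative continuous function is lower semicontinuous. Relative entropy is lower semicontinuous jointly in its two arguments \cite{posner75}. Hence $\E d(X, Y) \leq D$ and $I(X; Y) \leq r$. So $R(D) = r$, and $Y$ attains it. The last assertion now follows from Theorem~\ref{thm:main}. $\Box$

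\end{document}
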